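# The exact minimax deficiency of t-statistics in sparse mean testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for high dimensional means of non-Gaussian data are often built from coordinatewise t-statistics. We determine what this costs against sparse signals. There are $p$ independent coordinates, $n\approx p^\theta$ observations, and at least $p^{1-\beta}$ signals of unknown sign, with $1/2<\beta<1$. The standardized noise has a uniformly bounded moment of some unspecified order above two, and its $q$-th moments are bounded on average over the coordinates. We find the exact detection boundary for tests that use only the t-statistics. It equals the Gaussian boundary if and only if $\beta\ge 1/2+(1/2-\zeta)/\pi$, where $\zeta=\theta(q/2-1)$. One test attains it without knowing the signal density or strength. If the $q$-th moments are bounded uniformly, we show that the boundary lies between the ones given by $2\zeta$ and $\zeta$. In either setting, $1/2+1/(2\pi)$ is the smallest sparsity level at which t-statistics lose nothing to first order for every $\theta>0$.

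*Keywords:* Detection boundary, higher criticism, minimax deficiency, moment conditions, self-normalization.

## 1 Introduction

A test for a high dimensional mean usually starts by reducing each coordinate to a t-statistic or its p-value. Studentization removes unknown scales and gives normal tail approximations under weak moment conditions (Jing et al., 2003; Fan et al., 2007). In many applications these summaries are also the only data released.

For Gaussian data, the smallest detectable sparse signal is described by the detection boundary of Ingster (1997), which the higher criticism (HC) test attains (Donoho and Jin, 2004). For non-Gaussian data, the small calibration errors of the p-values accumulate over the coordinates. Delaigle et al. (2011) therefore restricted HC to p-values below about $n/p$. With $n=p^\theta$ and $p^{1-\beta}$ signals, their test attains the Gaussian boundary for $\beta\ge(3-\theta)/4$ and has a higher boundary for denser signals. Related restrictions appear in Zhong et al. (2013), Chen et al. (2019) and Qiu (2025).

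Qiu, Chen and Qiu, hereafter QCQ, introduced the minimax relative deficiency (MRD). It is the ratio of the squared signal strength needed by a test to that needed by the optimal Gaussian test. For Gaussian data, their combination of the $L_2$, $L_\infty$ and HC tests has MRD tending to one in each signal regime. Their non-Gaussian version applies HC to the t-statistics with p-values below $p^{-d}$. For $1/2<\beta<(2+d)/4$, their Table 2 shows only that its MRD is bounded. The guarantees in these papers concern particular tests, and do not say whether the loss can be avoided.

In this paper, we answer this question for all tests based on the t-statistics, with independent coordinates and $1/2<\beta<1$. Part of the loss can be removed, by replacing tail counts with oscillating functions of the t-statistics. The rest cannot be removed, even when the noise is symmetric. The upper and lower bounds match when the $q$-th moments are bounded on average and the order of the uniformly bounded moment is unspecified. When the $q$-th moments are bounded uniformly, the bounds differ by a factor of two in one parameter.

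Several ideas in the proofs are borrowed. The effect of one large observation on a t-statistic is the leading term found by Hall and Wang (2004). Our expansion follows Bergström (1951) and Götze and Hipp (1978). The construction of priors by duality goes back to Lepski et al. (1999) and Cai and Low (2011), and Polyanskiy et al. (2017) combined it with complex interpolation. To our knowledge, the boundary and the test are new.

Section 2 gives the setting and the boundary. Section 3 constructs the test, and Section 4 states the lower bound. Section 5 compares deficiencies, and Section 6 discusses the limits of the results. All proofs are in the supplementary material that follows Section 6.

## 2 Hypotheses and moment conditions

Let $n=\lceil p^\theta\rceil$ for a fixed $\theta>0$, and let
$$X_{ij}=\mu_j+\sigma_je_{ij},\qquad i\le n,\ j\le p.$$
The $e_{ij}$ are independent. For each $j$ they have a common law $F_j$ with mean zero and variance one. The scales $\sigma_j>0$ and the laws $F_j$ are unknown and may change with $p$. For $2<q_0\le q$, the class $\mathcal F(q,q_0,K)$ consists of all $(F_1,\dots,F_p)$ such that
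$$\max_{j\le p}E|e_{1j}|^{q_0}\le K,\qquad \frac1p\sum_{j=1}^pE|e_{1j}|^{q}\le K .$$
The case $q_0=q$ is the usual uniform moment condition. Put
$$\zeta=\theta(q/2-1),\qquad \xi=\theta(q_0/2-1).$$

Write $h_j=\sqrt n\,\mu_j/\sigma_j$. We test $H_0$: all $h_j=0$, against the alternative used by QCQ,
$$H_1(\beta,h):\quad \#\{j:h_j\ne0\}\ge p^{1-\beta},\quad |h_j|\ge h\ \text{ whenever }h_j\neq0 .$$
A test is called *t-based* if it depends on the data only through the $p$ Student statistics; randomization is allowed. Each Student statistic is an increasing function of
$$T_j=\sum_{i=1}^n X_{ij}\Big/\Big(\sum_{i=1}^nX_{ij}^2\Big)^{1/2},$$
so we work with $T_j$, setting $0/0=0$. For a class $\mathcal F$, let $R_{\mathcal F}(\psi;\beta,r)$ be the largest type I error of $\psi$ plus its largest type II error against $H_1(\beta,\sqrt{2r\log p})$.

The Gaussian boundary is $\rho^*(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$, and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ for $3/4<\beta<1$. Define
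$$\rho(\beta,\zeta)=\max_{0\le x\le1}\ x^2\Big\{\beta-\frac12+\Big(\frac12-\zeta\Big)_+\Big(1-\frac4\pi\arctan x\Big)\Big\},\qquad \frac12<\beta\le\frac34, \tag{1}$$
and $\rho(\beta,\zeta)=\rho^*(\beta)$ for $3/4<\beta<1$.

**Proposition 1.** *For $1/2<\beta<1$ and $\zeta\ge0$, we have $\rho(\beta,\zeta)\ge\rho^*(\beta)$. Equality holds if and only if*
$$\beta\ge\frac12+\frac{1/2-\zeta}{\pi}. \tag{2}$$

For $\zeta<1/2$, the limit of $\rho(\beta,\zeta)$ as $\beta\downarrow1/2$ is approximately $0.113\,(1/2-\zeta)$. The Gaussian boundary tends to zero there.

## 3 An optimally adaptive t-based test

We first give the motivation. Let $Z$ denote a standard normal variable. An observation of size $a\sqrt n$ changes a null statistic into approximately $(Z+a)/\sqrt{1+a^2}$. This happens in a fraction of about $p^{-\zeta}$ of the coordinates. A sum $\sum_jg(T_j)$ can therefore have a bias of order $p^{1-\zeta}$, which exceeds its standard deviation when $\zeta<1/2$.

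The large observation mainly shrinks the scale of the statistic. The function $|x|^{i\lambda}$ has a small mean under every centered normal law, because $|E|Z|^{i\lambda}|$ is of order $e^{-\pi\lambda/4}$. We use a function that oscillates in this way near zero and is positive in the tails.

Let $\ell=\lceil\log\log p\rceil$ and $D_t(\tau)=1+t\sinh^2\tau$. Define
$$v_\lambda(t,y)=e^{\pi\lambda/4}\int_{\mathbb R}D_t(\tau)^{-1/2}\exp\Big\{-\frac{y^2\sinh^2\tau}{2D_t(\tau)}\Big\}\cosh^{2\ell}(\tau)\,e^{-\tau^2+i\lambda\tau}\,d\tau, \tag{3}$$
$$g_\lambda(x)=v_\lambda\big(1/\ell,\ \sqrt{1-1/\ell}\;x\big).$$
Both functions are real. If the factor $\cosh^{2\ell}(\tau)e^{-\tau^2}$ is dropped, then $v_\lambda(0,y)$ becomes $e^{\pi\lambda/4+y^2/4}K_{i\lambda/2}(y^2/4)$, where $K_{i\lambda/2}$ is a modified Bessel function of imaginary order. That factor removes the low order Edgeworth terms.

Let $\mathcal L$ be the set of integers $\lambda$ with
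$$\max\Big\{\frac4\pi\Big(\frac12-\zeta\Big)_+\log p,\ (\log p)^{3/4}\Big\}\le\lambda\le2\log p .$$
For $0<\gamma\le1$, the test $\psi_\gamma$ rejects $H_0$ if
$$\max_{j\le p}|T_j|>\sqrt{2(1+\gamma)\log p}\qquad\text{or}\qquad\max_{\lambda\in\mathcal L}\sum_{j=1}^pg_\lambda(T_j)>p^{1/2+\gamma}. \tag{4}$$

**Theorem 1.** *Fix $q>2$ and $\theta>0$. There is a sequence $\gamma_p\to0$, depending only on $q$ and $\theta$, such that $\psi^*=\psi_{\gamma_p}$ has the following property. For every $\mathcal F=\mathcal F(q,q_0,K)$, every $\beta\in(1/2,1)$ and every $r>\rho(\beta,\zeta)$,*
$$R_{\mathcal F}(\psi^*;\beta,r)\to0 .$$

Since its size tends to zero, $\psi^*$ can be added to any other test as a power enhancement component.

## 4 Minimax lower bound

**Theorem 2.** *Let $\mathcal F=\mathcal F(q,q_0,K)$ with $K>E|Z|^q$, and let $\beta\in(1/2,1)$. If $0<r<\rho(\beta,\zeta+\xi)$, then*
$$\inf_{\psi\ \text{t-based}}R_{\mathcal F}(\psi;\beta,r)\to1 .$$
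*This remains true if all noise laws are required to be symmetric.*

The function $\rho$ is continuous in its second argument, and $\xi\to0$ as $q_0\downarrow2$. The two theorems thus give the exact boundary when $q_0$ is unspecified.

**Corollary 1.** *Fix $q>2$, $\theta>0$ and $\beta\in(1/2,1)$. If $r>\rho(\beta,\zeta)$, one t-based test has vanishing risk over every class $\mathcal F(q,q_0,K)$. If $r<\rho(\beta,\zeta)$, there is a class $\mathcal F(q,q_0,K)$ over which the minimax risk of t-based tests tends to one.*

For a fixed $q_0$, the term $\xi$ appears because our priors use two large observations in a coordinate. One would suffice if the Hermite polynomials $He_m$ were never extremely small at the point $1$.

**Proposition 2.** *Suppose that $m^{-1}\log\{He_m(1)^2/m!\}\to0$ along even $m$. Then Theorem 2 holds with $\zeta$ in place of $\zeta+\xi$.*

We have not proved this hypothesis. No other result in the paper uses it.

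## 5 Power comparison

Fix a level $\alpha\in(0,1)$ and a power $\delta\in(\alpha,1)$. Let $\mathcal H_{\mathcal F}(\psi)$ be the infimum of those $h$ for which $\psi$ has power at least $\delta$ throughout $H_1(\beta,h)$ and $\mathcal F$. Let $\mathrm{MRD}_{\mathcal F}(\psi)$ be $\mathcal H^2_{\mathcal F}(\psi)$ divided by the squared Gaussian minimax strength of QCQ, which is $\{2\rho^*(\beta)+o(1)\}\log p$. Theorems 1 and 2 immediately give the following.

**Corollary 2.** *Let $\mathcal F=\mathcal F(q,q_0,K)$ with $K>E|Z|^q$, and let $\beta\in(1/2,1)$. Every sequence of t-based tests $\psi$ with asymptotic level $\alpha$ over $\mathcal F$ satisfies*
$$\liminf_{p\to\infty}\mathrm{MRD}_{\mathcal F}(\psi)\ge\frac{\rho(\beta,\zeta+\xi)}{\rho^*(\beta)},\qquad\text{whereas}\qquad\limsup_{p\to\infty}\mathrm{MRD}_{\mathcal F}(\psi^*)\le\frac{\rho(\beta,\zeta)}{\rho^*(\beta)} .$$

Table 1 specializes these bounds to uniformly bounded eighth moments, the moment order used by QCQ. Its first row takes $d=1-\theta$, as in their simulations. That row is their guarantee under their own conditions, which allow mixing between coordinates and use a fixed alternative.

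*Table 1: Sparsity levels $\beta\in(1/2,1)$ at which the MRD tends to one, for $q_0=q=8$.*

| | General $\theta<1$ | $\theta=0.05$ | $\theta=0.2$ |
|---|---|---|---|
| Guaranteed by QCQ | $\beta>(3-\theta)/4$ | $\beta>0.7375$ | $\beta>0.7$ |
| Attained by $\psi^*$ | $\beta\ge\frac12+\frac{1/2-3\theta}{\pi}$ | $\beta\ge0.612$ | all $\beta$ |
| Impossible for t-based tests | $\beta<\frac12+\frac{1/2-6\theta}{\pi}$ | $\beta\le0.563$ | none |

With eight moments and independent coordinates, the loss disappears for all $\beta>1/2$ once $\theta\ge1/6$. When $\theta<1/12$, some loss is unavoidable, and the lower bound on the MRD diverges as $\beta\downarrow1/2$.

One conclusion is sharp for every fixed pair $q_0\le q$. If $\beta\ge1/2+1/(2\pi)\approx0.659$, then $\psi^*$ attains the Gaussian boundary for every $\theta>0$. If $1/2<\beta<1/2+1/(2\pi)$, no t-based test attains it once $\theta$ is small enough.

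## 6 Discussion

The lower bound concerns the information kept by the t-statistics. It does not apply to procedures that inspect the raw observations. It is a worst-case bound, and the least favorable noise laws change with $n$. It also uses signals of both signs. For symmetric noise and signals of known sign, other tests are available (Arias-Castro and Wang, 2017).

Independence between coordinates enters Theorem 1 only through variance bounds for sums. The theorem therefore remains true if the coordinates have an unknown dependency graph of degree $p^{o(1)}$. We have not treated general mixing, dense signals or the absolute deficiency. The test (4) is designed to attain the boundary and is not tuned for finite samples.

## Supplementary material

Throughout, $C$ and $c$ are positive constants. The symbol $p^{o(1)}$ denotes a positive quantity whose logarithm is $o(\log p)$, uniformly over the noise class and the stated parameter ranges. By scale invariance we take $\sigma_j=1$.

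### S1 An expansion for self-normalized sums

In this section $T$ is the self-normalized sum of $X_i=h/\sqrt n+e_i$, $i\le n$. The $e_i$ are independent copies of $e$, with mean zero, variance one and $E|e|^{q_0}\le K$.

**Lemma S1.** *Fix $A>0$ and a sufficiently small $\epsilon>0$. Let $|h|\le A\sqrt{\log p}$ and $b=nP(|e|>n^{1/2-\epsilon})$. Let $f$ be smooth, with $\sup_z(1+|z|)^m|f^{(m)}(z)|\le p^{A+o(1)}$ for every fixed $m\ge0$. Put $U(t,y)=Ef(y+\sqrt tZ)$. There are constants $c>0$ and $L$ such that $b\le n^{-c}$ and*
$$|Ef(T)-U(1,h)|\le p^{o(1)}(bM+n^{-c}M_0)+O(p^{-A}).$$
*Here $M$ is the supremum of $|\partial_y^mU(t,y)|$ over $m\le6L$, $0<t\le1$ and $|y-h\sqrt t|\le L$. The quantity $M_0\le M$ is the supremum over the part of this range where $|t-1|+|y-h|\le n^{-\epsilon/2}$.*

*Proof.* We may assume $q_0\le3$. Let $\mathsf A$ be the law of $(X_1/\sqrt n,X_1^2/n)$, let $\mathsf B$ be the law of $(h/n+Z/\sqrt n,1/n)$, and let $\Delta=\mathsf A-\mathsf B$. Products of measures denote convolutions.

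Take a smooth $\chi$ with values in $[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. Set $F(x,y)=\chi(y)f(x/\sqrt y)$. Every derivative of $F$ of fixed order is bounded by $p^{A+o(1)}$. Hoeffding's inequality for $\min(X_i^2,C)$ gives $P(n^{-1}\sum X_i^2<1/2)\le e^{-cn}$. Hence $Ef(T)$ differs from $\int F\,d\mathsf A^n$ by less than any power of $1/p$.

Expanding $(\mathsf B+\Delta)^n$ up to the position of the $L$-th factor $\Delta$ gives
$$\mathsf A^n=\sum_{l<L}\binom nl\Delta^l\mathsf B^{n-l}+\Delta^L\sum_{j=L}^n\binom{j-1}{L-1}\mathsf B^{j-L}\mathsf A^{n-j}. \tag{S1}$$
The last sum is a positive measure of mass $\binom nL$.

Let $\kappa=n^{-\epsilon}$ and $\mathcal B=[-2\kappa,2\kappa]\times[0,4\kappa^2]$. In each factor $\Delta$, discard the part of $\mathsf B$ where $|Z|>\kappa\sqrt n$. This changes the integrals below by less than any power of $1/p$. The rest of $\mathsf B$ lies in $\mathcal B$, as does the part of $\mathsf A$ where $|e|\le\kappa\sqrt n$.

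On these two parts, apply Taylor's formula at the origin with a third order integral remainder. For smooth $\phi$ this gives
$$\int\phi\,d\Delta=\sum_{|\mathbf a|\le3}\int\partial^{\mathbf a}\phi\,d\nu_{\mathbf a},$$
where the signed measures $\nu_{\mathbf a}$ do not depend on $\phi$. They are supported in $\mathcal B$, apart from one piece of mass $b/n$ on the parabola $y=x^2$.

We bound their total variation. The laws $\mathsf A$ and $\mathsf B$ have equal moments of $1$, $x$ and $x^2$, and their moments of $y$ differ by $h^2/n^2$. The event $|e|>\kappa\sqrt n$ contributes at most $C\kappa^{-q_0}n^{-q_0/2}$ to each of these moments. On $\mathcal B$, the absolute moments of $xy$, $y^2$ and all cubic monomials are $O(n^{-q_0/2})$. Thus $\sum_{\mathbf a}\|\nu_{\mathbf a}\|\le n^{-1-c}$ when $\epsilon$ is small. In particular $b\le n^{-c}$.

The last term of (S1) therefore contributes at most $n^{-cL}p^{A+o(1)}$, which is $O(p^{-A})$ for large $L$. The term $l=0$ contributes $U(1,h)$.

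For $1\le l<L$, put $s=1-l/n$. For $y\ge0$, integrating the translate of $F$ by $(x,y)$ against $\mathsf B^{n-l}$ gives
$$U(t,z),\qquad t=\frac s{y+s},\quad z=\frac{x+sh}{\sqrt{y+s}} .$$
Since $\partial_tU=\partial_z^2U/2$, the derivatives of this function in $(x,y)$ of order at most $3l$ are bounded by $C(1+|z|)^{3l}\max_{m\le6l}|\partial_z^mU(t,z)|$.

A convolution of $l$ measures $\nu_{\mathbf a}$ is supported where $y\ge0$ and $|x|\le\sqrt{ly}+2l\kappa$. On this set $|z-h\sqrt t|\le L$. The part containing at least one parabola piece has mass $O(bn^{-l})$. The remaining part has mass at most $n^{-l-c}$, and on its support $|t-1|+|z-h|\le\sqrt\kappa$. Multiplying by $\binom nl$ proves the lemma. ∎

**Lemma S2.** *For fixed $A$, uniformly in $0\le x,|h|\le A\sqrt{\log p}$,*
$$P(|T|\ge x)=p^{o(1)}\exp\{-(x-|h|)_+^2/2\}.$$

*Proof.* It suffices to treat $x\ge2$. Use Lemma S1, with a large enough constant in place of $A$, for a smooth step function $f$ with $\mathbb 1(|z|\ge x)\le f(z)\le\mathbb 1(|z|\ge x-1)$. Then $M\le CP(|Z|\ge x-1-L-|h|)$. Both this bound and $U(1,h)$ equal $p^{o(1)}\exp\{-(x-|h|)_+^2/2\}$, so the error term is of smaller order than $U(1,h)$. This gives the upper bound. Replacing $x$ by $x+1$ gives the lower bound. ∎

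### S2 Properties of the test functions

Let $(\log p)^{3/4}\le\lambda\le2\log p$, and write $v=v_\lambda$ and $g=g_\lambda$. A Gaussian integral shows that $v(t,y)=Ev(0,y+\sqrt tZ)$. Hence $\partial_tv=\partial_y^2v/2$, and
$$U(t,y):=Eg(y+\sqrt tZ)=v\big(1/\ell+(1-1/\ell)t,\ \sqrt{1-1/\ell}\;y\big). \tag{S2}$$
Define
$$\mathcal E(y,\lambda)=\min_{0\le\omega<\pi/2}\Big\{\frac{y^2}2\tan^2\omega+\lambda\Big(\frac\pi4-\omega\Big)\Big\}.$$

**Lemma S3.** *Let $m$ and $A$ be fixed.*

*(a) Uniformly for $1/\ell\le t\le1$, $|y|\le A\sqrt{\log p}$ and $\omega$ in a compact subset of $[0,\pi/2)$,*
$$|\partial_y^mv(t,y)|\le p^{o(1)}\exp\Big\{\frac{y^2}{2t}\tan^2\omega+\lambda\Big(\frac\pi4-\omega\Big)\Big\}.$$

*(b) For all $x$, $|g(x)|\le p^{o(1)}e^{x^2/4}$ and $(1+|x|)^m|g^{(m)}(x)|\le p^{2+o(1)}$.*

*(c) $\partial_y^mv(1,0)=O(p^{-A})$.*

*(d) If $y^2/\log p$ and $\lambda/\log p$ stay in a compact subset of $(0,\infty)$, then $v(1,y)=p^{o(1)}e^{\mathcal E(y,\lambda)}$. In particular, $v(1,y)>0$ for large $p$.*

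*Proof.* For $\tau=s+i\omega$ we have $|\cosh\tau|^2=\sinh^2s+\cos^2\omega$ and $|\sinh\tau|^2=\sinh^2s+\sin^2\omega$. For $0\le t\le1$, write $D_t=\cosh^2\tau-(1-t)\sinh^2\tau$. Then
$$|D_t|\ge\cos2\omega+t|\sinh\tau|^2\qquad\text{and}\qquad|D_t|\ge1-t|\sinh\tau|^2 .$$
Adding these inequalities gives
$$|D_t(\tau)|\ge\cos^2\omega. \tag{S3}$$
So the integrand in (3) is analytic for $|\operatorname{Im}\tau|<\pi/2$. On each horizontal line in this strip, the integral of $|\cosh^{2\ell}(\tau)e^{-\tau^2}|$ is at most $Ce^{\ell^2}=p^{o(1)}$.

(a) The exponent in braces in (3) equals $y^2(D_t^{-1}-1)/(2t)$. By (S3), its real part is at most $y^2\tan^2\omega/(2t)$. Move the contour to $\operatorname{Im}\tau=\omega$. Differentiation in $y$ adds only powers of $\ell$ and $\log p$.

(b) For $0\le\operatorname{Im}\tau\le\pi/4$ we have $\operatorname{Re}\sinh^2\tau\ge-1/2$. Moving the contour to $\operatorname{Im}\tau=\pi/4$ gives $|v(0,y)|\le p^{o(1)}e^{y^2/4}$. The first bound follows because
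$$E\exp\big\{(\sqrt{1-1/\ell}\,x+Z/\sqrt\ell)^2/4\big\}\le Ce^{x^2/4}.$$
On the real contour, $g$ is a superposition of the functions $e^{-ax^2/2}$ with $0\le a\le\ell$. The total weight is at most $e^{\pi\lambda/4}p^{o(1)}$. This gives the second bound.

(c) Odd derivatives vanish. For $m=2k$, the derivative is a constant times
$$e^{\pi\lambda/4}\int_{\mathbb R}\sinh^{2k}(\tau)\cosh^{2\ell-2k-1}(\tau)\,e^{-\tau^2+i\lambda\tau}d\tau .$$
When $\ell>k$, the hyperbolic factor is a combination of the functions $e^{j\tau}$, $|j|\le2\ell$, with absolute coefficients summing to at most one. The integral is then at most $\sqrt\pi\,e^{\ell^2-\lambda^2/4}$ in modulus, and $\lambda^2\ge(\log p)^{3/2}$.

(d) Let $\omega$ solve $y^2\tan\omega\sec^2\omega=\lambda$. It is the minimizer in $\mathcal E$, and it stays in a compact subset of $(0,\pi/2)$. On the line $\tau=s+i\omega$, put
$$\Phi(s)=\tfrac12y^2(\operatorname{sech}^2\tau-1)+i\lambda\tau .$$
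Then $\Phi(0)=\mathcal E(y,\lambda)-\pi\lambda/4$ and $\Phi'(0)=0$. Also $-\Phi''(0)$ is positive and of order $\log p$, and $\Phi'''=O(\log p)$. The formula for $|\cosh\tau|^2$ gives
$$\operatorname{Re}\Phi(s)\le\Phi(0)-c\min(s^2,1)\log p .$$
The amplitude $\cosh^{2\ell-1}(\tau)e^{-\tau^2}$ is real and at least $e^{-C\ell}$ at $s=0$. It changes by a factor $1+o(1)$ over $|s|\le(\log p)^{-2/5}$. On this interval the integrand is therefore $1+o(1)$ times a positive Gaussian function. The rest of the line contributes at most $e^{\Phi(0)}\exp\{C\ell^2-c(\log p)^{1/5}\}$, which is of smaller order. ∎

**Lemma S4.** *Let $T$ and $b$ be as in Lemma S1.*

*(a) If $h=0$, then $|Eg(T)|\le p^{o(1)}b\,e^{-\pi\lambda/4}+O(p^{-2})$.*

*(b) If $h^2/\log p$ and $\lambda/\log p$ stay in a compact subset of $(0,\infty)$, then $Eg(T)=p^{o(1)}e^{\mathcal E(h,\lambda)}$.*

*Proof.* Apply Lemma S1 to $g$, with $A\ge3$. Consider $(t,y)$ in the range defining $M$, and let $(t',y')$ be the arguments of $v$ in (S2). Then $|y'|/\sqrt{t'}\le|h|+L\sqrt\ell$. Lemma S3(a) gives, for $\omega$ in any compact subset of $[0,\pi/2)$,
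$$M\le p^{o(1)}\exp\{h^2\tan^2\omega/2+\lambda(\pi/4-\omega)\}. \tag{S4}$$

For (a), let $\omega\uparrow\pi/2$ to obtain $M\le p^{o(1)}e^{-\pi\lambda/4}$. To bound $M_0$, expand $\partial_y^mv$ around $(1,0)$ to a large fixed order $L'$. The Taylor coefficients are smaller than any power of $1/p$, by Lemma S3(c) and the heat equation. The remainder is at most $n^{-L'\epsilon/2}p^{o(1)}$, by Lemma S3(a) with $\omega=\pi/4$. Hence $M_0$ and $U(1,0)$ are $O(p^{-3})$.

For (b), (S4) gives $M\le p^{o(1)}e^{\mathcal E(h,\lambda)}$. Lemma S3(d) and (S2) give $U(1,h)=p^{o(1)}e^{\mathcal E(h,\lambda)}$, and $\mathcal E\ge-2\log p$. Since $b\le n^{-c}$, the error in Lemma S1 is of smaller order than $U(1,h)$. ∎

### S3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The cases $\beta>3/4$ and $\zeta\ge1/2$ are immediate. Otherwise, the maximand in (1) equals $\rho^*(\beta)$ at $x=1$. Its derivative is
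$$x\Big\{2(\beta-\zeta)-\frac4\pi\Big(\frac12-\zeta\Big)\Big(2\arctan x+\frac x{1+x^2}\Big)\Big\}.$$
The expression in braces decreases on $[0,1]$. At $x=1$ it equals $2\{\beta-1/2-(1/2-\zeta)/\pi\}$. So the maximum is attained at $x=1$ exactly when (2) holds. ∎

*Proof of Theorem 1.* Fix $\gamma\in(0,1]$ and put $x_1=\sqrt{2(1+\gamma)\log p}$. For $\lambda\in\mathcal L$ define
$$\bar g_j=g_\lambda(T_j)\mathbb 1(|T_j|\le x_1),\qquad P_j=\exp\{-(x_1-|h_j|)_+^2/2\},\qquad N=\sum_{j=1}^pP_j .$$
When the maximum in (4) does not reject, $\sum_jg_\lambda(T_j)=\sum_j\bar g_j$.

*Moment bounds.* Let $|h_j|\le3\sqrt{\log p}$. Split the range of $|T_j|$ into unit intervals, and use Lemmas S2 and S3(b). This gives
$$\begin{aligned}
E\bar g_j^2&\le p^{1+\gamma+o(1)}P_j,\\
E|g_\lambda(T_j)-\bar g_j|&\le p^{(1+\gamma)/2+o(1)}P_j&&\text{if }2|h_j|\le x_1,\\
E|\bar g_j|&\le p^{(1+\gamma)/2+o(1)}P_j&&\text{if }2|h_j|>x_1 .
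\end{aligned}\tag{S5}$$
Indeed, $x^2/2-(x-|h_j|)_+^2/2$ is nondecreasing in $x\ge0$. The function $x^2/4-(x-|h_j|)_+^2/2$ increases up to $2|h_j|$ and then decreases. Values of $|T_j|$ beyond a large multiple of $\sqrt{\log p}$ are negligible, because $|g_\lambda|\le p^{2+o(1)}$.

Let $b_j$ be the quantity $b$ of Lemma S1 for coordinate $j$. Markov's inequality gives $\sum_jb_j\le Kp\,n^{1-q/2+q\epsilon}$. Take $\epsilon\le\gamma/(2q\theta)$. Lemma S4(a) and the definition of $\mathcal L$ then give
$$\sum_{j:h_j=0}|Eg_\lambda(T_j)|\le p^{1/2+\gamma/2+o(1)}. \tag{S6}$$

*Size.* Under $H_0$, $N=p^{-\gamma}$, so the maximum rejects with probability at most $p^{-\gamma+o(1)}$. By (S5) and (S6), $\sum_j\bar g_j$ has mean at most $p^{1/2+\gamma/2+o(1)}$ and variance at most $p^{1+o(1)}$. Chebyshev's inequality and a union bound over $\mathcal L$ show that the size of $\psi_\gamma$ tends to zero.

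*Power.* Let $r>\rho(\beta,\zeta)$. We show that the power tends to one uniformly when $\gamma$ is small.

Write $S_j=n^{-1/2}\sum_ie_{ij}$ and $V_j^2=n^{-1}\sum_ie_{ij}^2$. Then
$$|T_j|\ge\frac{|h_j|-|S_j|}{V_j+|h_j|/\sqrt n}.$$
The right side increases with $|h_j|$. Also $S_j=O_P(1)$ and $V_j\to1$ in probability, uniformly over the class. So the maximum rejects with probability tending to one if some $|h_j|$ exceeds $3\sqrt{\log p}$. Assume that none does.

If $N\ge p^\gamma$, Lemma S2 shows that the expected number of $j$ with $|T_j|>x_1$ diverges. Its variance is at most its mean, so the maximum again rejects. For $\beta\ge3/4$ and small $\gamma$ this case always occurs, because
$$N\ge p^{1-\beta-(\sqrt{1+\gamma}-\sqrt r)_+^2}\qquad\text{and}\qquad r>\rho^*(\beta).$$

It remains to treat $\beta<3/4$ and $N<p^\gamma$. Here $\rho(\beta,\zeta)<1/4$, by Proposition 1 and monotonicity in $\beta$. Decreasing $r$ enlarges the alternative, so we may assume $r<1/4$. Put
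$$\Lambda=\max\{4r,(4/\pi)(1/2-\zeta)_+\},\qquad\lambda=\lceil\Lambda\log p\rceil\in\mathcal L,$$
$$e_*=\min_{0\le\omega<\pi/2}\{r\tan^2\omega+\Lambda(\pi/4-\omega)\}.$$
We claim that $e_*>\beta-1/2$. If $\Lambda=4r$, the minimizer is $\pi/4$ and $e_*=r>\beta-1/2$. Otherwise the minimizer exceeds $\pi/4$. With $x=\cot\omega\in(0,1)$, we then have
$$e_*=\frac r{x^2}-\Big(\frac12-\zeta\Big)\Big(1-\frac4\pi\arctan x\Big),$$
and the claim follows from (1).

Each signal with $2|h_j|>x_1$ has $P_j\ge p^{-(1+\gamma)/4}$. There are therefore at most $p^{1/4+5\gamma/4}\le p^{1-\beta}/2$ such signals, when $\gamma$ is small. Every other signal has $Eg_\lambda(T_j)\ge p^{e_*-o(1)}$, by Lemma S4(b) and the monotonicity of $\mathcal E$ in $|y|$. Together with (S5) and (S6), this gives
$$E\sum_j\bar g_j\ge p^{1-\beta+e_*-o(1)}-p^{1/2+3\gamma/2+o(1)},\qquad\operatorname{Var}\sum_j\bar g_j\le p^{1+2\gamma+o(1)} .$$
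If $2\gamma<e_*-\beta+1/2$, Chebyshev's inequality shows that the power tends to one.

*Choice of $\gamma_p$.* Choose increasing integers $p_i$ such that, for $p\ge p_i$, the test $\psi_{1/i}$ has size at most $1/i$ over $\mathcal F(q,\min(q,2+1/i),i)$. Set $\gamma_p=1/i$ for $p_i\le p<p_{i+1}$. These classes eventually contain any fixed class, so the size tends to zero. Decreasing $\gamma$ enlarges the rejection region, so the power still tends to one. ∎

### S4 Proofs of Theorem 2 and Proposition 2

For $r<\rho^*(\beta)$, the minimax risk tends to one even with standard Gaussian noise and the full data (Ingster, 1997; Donoho and Jin, 2004). We may therefore assume $\beta\le3/4$ and $\zeta':=\zeta+\xi<1/2$.

Let $h=\sqrt{2r\log p}$. Since $r<\rho(\beta,\zeta')$, we can fix $x,u_0\in(0,1)$ and $\gamma\in(0,\beta-1/2)$ such that
$$\frac r{(xu_0)^2}<\beta-\frac12-\gamma+\Big(\frac12-\zeta'\Big)\eta,\qquad\text{where }\eta=1-\frac4\pi\arctan x. \tag{S7}$$
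Put $a_0=u_0/\sqrt{1-u_0^2}$. We use three laws of the self-normalized sum $T$ of a vector $X\sim\mathcal N(\mathbf m,I_n)$.

- $Q_0$ corresponds to $\mathbf m=0$.
- $Q_h$ corresponds to $\mathbf m=\pm hn^{-1/2}(1,\dots,1)$, with a random sign.
- $R_{a,\varphi}$ corresponds to $\mathbf m=a\sqrt n\,(\pm\cos\varphi,\pm\sin\varphi,0,\dots,0)$, with independent random signs. Here $0\le a\le a_0$ and $0\le\varphi\le\pi/4$.

We first approximate the effect of the signals by a signed combination of the $R_{a,\varphi}$. We then generate this combination with admissible noise laws.

**Step 1: exact expansions.** Let $G_m$ be the orthonormal polynomials of $Q_0$. They are the Gegenbauer polynomials of index $(n-2)/2$ in $T/\sqrt n$. Thus $G_m(T)$ is a spherical harmonic of degree $m$ in $X/\|X\|$. Also $G_m(\sqrt n)^2$ is the dimension of the space of these harmonics, which is at most $(n+m)^m/m!$.

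The law of $X/\|X\|$ is invariant under rotations fixing $\mathbf m$. By the Funk–Hecke formula, every spherical harmonic $Y$ of degree $m$ satisfies
$$EY(X/\|X\|)=\Lambda_m(\|\mathbf m\|)\,Y(\mathbf m/\|\mathbf m\|),$$
with a multiplier $\Lambda_m$ that does not depend on $Y$. Taking $Y(z)=(z_1+iz_2)^m$ shows that
$$\Lambda_m(s)=EW_s^m,\qquad W_s=\frac{X_1+iX_2}{\|X\|},\quad X\sim\mathcal N\big((s,0,\dots,0),I_n\big). \tag{S8}$$

The laws $Q_h$ and $R_{a,\varphi}$ are symmetric and have bounded densities with respect to $Q_0$. Their odd coefficients vanish. For even $m\ge2$, their coefficients are
$$s_m=\Lambda_m(h)G_m(\sqrt n),\qquad k_m(a,\varphi)=\Lambda_m(a\sqrt n)\,\kappa_m(\varphi),$$
respectively, where
$$\kappa_m(\varphi)=\tfrac12\{G_m(\cos\varphi+\sin\varphi)+G_m(\cos\varphi-\sin\varphi)\}.$$
All indices $m$ below are even.

**Lemma S5.** *Let $m_*=\lceil C_0\log p\rceil$, for a sufficiently large constant $C_0$.*

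*(a) $s_m^2\le h^{2m}/m!$ and $|\kappa_m(\varphi)|\le Cm$.*

*(b) $\sum_{m>m_*}\{s_m^2+k_m(a,\varphi)^2\}\le p^{-2}$ for large $p$, uniformly in $a$ and $\varphi$.*

*(c) $\max_\varphi|\kappa_m(\varphi)|\ge p^{-o(1)}$, uniformly in $4\le m\le m_*$.*

*Proof.* (a) In (S8), write $\|X\|^{-m}=\Gamma(m/2)^{-1}\int_0^\infty t^{m/2-1}e^{-t\|X\|^2}dt$. Since $(z_1+iz_2)^m$ is harmonic, its mean under an isotropic normal law is its value at the center. Hence
$$0\le\Lambda_m(h)\le\frac{h^m}{\Gamma(m/2)}\int_0^\infty\frac{t^{m/2-1}\,dt}{(1+2t)^{n/2+m}}=\frac{h^m\,\Gamma((n+m)/2)}{2^{m/2}\,\Gamma(n/2+m)}\le\frac{h^m}{(n+m)^{m/2}} .$$
This proves the first bound.

The density of $Q_0$ is bounded below on $[-2,2]$, so $\int_{-2}^2G_m^2\le C$. Expanding $G_m$ in Legendre polynomials gives $|G_m|\le Cm$ on $[-2,2]$. This proves the second bound.

(b) The bound for $s_m$ follows from (a). Let $V=1-|W_{a\sqrt n}|^2=\sum_{i\ge3}X_i^2/\|X\|^2$. Then $EV^{-8}\le C$ and $P\{V<(1-u_0^2)/2\}\le e^{-cn}$. Using $e^{-z}\le Cz^{-4}$ on this last event, we obtain
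$$|\Lambda_m(a\sqrt n)|\le Ee^{-mV/2}\le e^{-cm}+Cm^{-4}e^{-cn}.$$
Multiply by $Cm$, square and sum over $m>m_*$.

(c) Let $y(z)=He_m(z)/He_m(0)$. The standard hypergeometric formulas are
$$\frac{G_m(z)}{G_m(0)}={}_2F_1\Big(-\frac m2,\frac{m+n-2}2;\frac12;\frac{z^2}n\Big),\qquad y(z)={}_1F_1\Big(-\frac m2;\frac12;\frac{z^2}2\Big).$$
Corresponding terms have ratio $1+O(m^2/n)$. The absolute values of the terms of $y(z)$ sum to at most $\cosh(\sqrt m\,z)$. Hence
$$\sup_{|z|\le\sqrt2}|G_m(z)/G_m(0)-y(z)|\le n^{-1}p^{o(1)},\qquad m\le m_*. \tag{S9}$$

The three-term recurrence for the $G_j$ has squared coefficients
$$\frac{nj(j+n-3)}{(2j+n-2)(2j+n-4)}=j\{1+O(j/n)\}.$$
Evaluating the recurrence at zero gives
$$G_m(0)^2=\{1+o(1)\}\prod_{j\le m/2}\frac{2j-1}{2j}\ge\frac cm .$$

Now write $y(z)=Y(z^2-1)$, and let $B=\max_{|s|\le1}|Y(s)+Y(-s)|$. Since $(\cos\varphi\pm\sin\varphi)^2-1=\pm\sin2\varphi$, it suffices to prove $B\ge m^{-C}$.

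Markov's inequality states that a polynomial $P$ of degree at most $m$ satisfies $\|P'\|\le m^2\|P\|$ in the supremum norm on $[-1,1]$. It gives $|Y(0)|+|Y^{(4)}(0)|\le Cm^8B$.

The Hermite equation $y''-zy'+my=0$ becomes $4(1+s)Y''-2sY'+mY=0$. This equation and its first two derivatives at zero give
$$2(m-2)Y'(0)=4Y^{(4)}(0)+\tfrac14m(12-m)Y(0).$$
So $|Y'(0)|\le Cm^{10}B$ for $m\ge4$.

Finally, $y^2+(y')^2/m$ has derivative $2z(y')^2/m\ge0$ on $[0,1]$, and equals one at zero. Therefore $1\le Y(0)^2+4Y'(0)^2/m$, and $B\ge cm^{-10}$. ∎

**Step 2: approximating the signal.** Put $w=p^{-\zeta'}/(\log p)^3$.

**Lemma S6.** *There are finitely many pairs $(a_i,\varphi_i)$ and real weights $w_i$, with $\sum_i|w_i|\le w$, such that*
$$2p^{-\beta}(Q_h-Q_0)-\sum_iw_i(R_{a_i,\varphi_i}-Q_0)$$
*has a $Q_0$-density of $L^2(Q_0)$ norm $O(p^{-1/2-\gamma})$.*

*Proof.* Consider vectors indexed by even $m\in[2,m_*]$. Let $\mathbf k(a,\varphi)=(k_m(a,\varphi))$ and $\mathbf s=(0,s_4,s_6,\dots)$. By Lemma S5(a,b), the signal coefficient $2p^{-\beta}s_2$ and all coefficients beyond $m_*$ contribute $O(p^{-1/2-\gamma})$ to the norm.

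It thus suffices to place $2p^{-\beta}\mathbf s$ within distance $p^{-1/2-\gamma}$ of $w$ times the convex hull of the vectors $\pm\mathbf k(a,\varphi)$. This hull is compact. By the separating hyperplane theorem, it is enough to show that every unit vector $\mathbf c$ satisfies
$$2p^{-\beta}|\langle\mathbf c,\mathbf s\rangle|\le wB+p^{-1/2-\gamma},\qquad\text{where }B=\sup_{a,\varphi}|\langle\mathbf c,\mathbf k(a,\varphi)\rangle|. \tag{S10}$$

Fix $\varphi$, and let $P(z)=\sum_mc_m\kappa_m(\varphi)z^m$. By Lemma S5(a), $|P|\le Cm_*^2$ on the unit disc. By (S8),
$$\langle\mathbf c,\mathbf k(a,\varphi)\rangle=EP(W_{a\sqrt n}).$$
Let $\|P\|$ be the supremum of $|P|$ on $[-u_0,u_0]$, and let $u=a/\sqrt{1+a^2}$. Outside an event of probability $Ce^{-c\sqrt n}$, we have $|W_{a\sqrt n}-u|\le n^{-1/4}$. Markov's inequality gives $\|P^{(j)}\|\le(m_*^2/u_0)^j\|P\|$. Taylor's formula then shows that, for large $p$,
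$$|EP(W_{a\sqrt n})-P(u)|\le\tfrac12\|P\|+Cm_*^2e^{-c\sqrt n}.$$
The polynomial $P$ is even, and $u$ ranges over $[0,u_0]$. Hence $\|P\|\le2(B+p^{-2})$.

In the upper half of the unit disc, the harmonic measure of the diameter is
$$1-\frac2\pi\arg\frac{1+z}{1-z}.$$
On $|z|=x$ it is at least $\eta$. Apply the maximum principle to $\log|P(u_0z)|$ in each half disc. This gives
$$|P(z)|\le p^{o(1)}(B+p^{-2})^\eta\qquad\text{for }|z|=xu_0 .$$
Cauchy's coefficient estimate now bounds $|c_m\kappa_m(\varphi)|$. For each $m\ge4$, choose $\varphi$ by Lemma S5(c). We obtain
$$|c_m|\le p^{o(1)}(xu_0)^{-m}(B+p^{-2})^\eta .$$

Since $\sum_{m\le m_*}t^m/\sqrt{m!}\le\sqrt{m_*+1}\,e^{t^2/2}$, Lemma S5(a) gives
$$2p^{-\beta}|\langle\mathbf c,\mathbf s\rangle|\le p^{-\beta+r/(xu_0)^2+o(1)}(B+p^{-2})^\eta .$$
By the weighted arithmetic–geometric mean inequality, the right side of (S10) is at least
$$\tfrac12\{w(B+p^{-2})\}^\eta\,p^{-(1/2+\gamma)(1-\eta)} .$$
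Comparing the exponents by (S7) proves (S10). ∎

**Step 3: generating $R_{a,\varphi}$ with independent noise.** Put $\varpi=p^{-\xi}/\log p$, and fix an integer $L$ with $(L-1)\xi\ge2$. Let $J$ be a symmetric law on $[-a_0\sqrt n,a_0\sqrt n]$.

For $0\le i\le L$, define a noise law $F_{i,J}$ as follows. Start with a standard normal variable. With odds $i\varpi/n$, add an independent jump drawn from $J$. Then divide by the standard deviation, which is at least one. The resulting law is symmetric and satisfies
$$E|e|^s\le E|Z|^s+C\varpi n^{s/2-1},\qquad s\in\{q_0,q\}. \tag{S11}$$

Let $Q[F]$ be the null law of $T$ under noise $F$. Let $S_{l,J}$ be the law of $T$ given that exactly $l$ observations contain jumps. By scale invariance,
$$(1+i\varpi/n)^n\,Q[F_{i,J}]=\sum_{l=0}^n\binom nl(i\varpi/n)^lS_{l,J}. \tag{S12}$$
Choose constants $d_0,\dots,d_L$ with $\sum_id_ii^l=\mathbb 1(l=2)$ for $0\le l\le L$. Sum (S12) with these weights and divide by $\binom n2(\varpi/n)^2$. This expresses $S_{2,J}$ as a signed combination of the $Q[F_{i,J}]$. The total absolute weight is $O(\varpi^{-2})$, and the error in total variation is $O(\varpi^{L-1})=O(p^{-2})$.

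Let $J_1$ be uniform on $\pm a\sqrt n\cos\varphi$, and let $J_2$ be uniform on $\pm a\sqrt n\sin\varphi$. Then
$$R_{a,\varphi}=2S_{2,(J_1+J_2)/2}-\tfrac12S_{2,J_1}-\tfrac12S_{2,J_2}.$$
So $R_{a,\varphi}$ has a representation of the same kind. Comparing total masses shows that its weights sum to $1+O(p^{-2})$.

Insert these representations into Lemma S6. We obtain a finitely supported signed measure $\nu$ on the laws $F_{i,J}$, with $\|\nu\|\le Cw/\varpi^2=o(1)$, such that
$$2p^{-\beta}(Q_h-Q_0)-\int(Q[F]-Q_0)\,d\nu(F)=(f_1+f_2)\,Q_0, \tag{S13}$$
where $\|f_1\|_{L^2(Q_0)}=O(p^{-1/2-\gamma})$ and $\|f_2\|_{L^1(Q_0)}=O(p^{-2})$.

**Step 4: the priors.** Write $\nu=\nu^+-\nu^-$. Under both priors, the parameters of the $p$ coordinates are drawn independently.

- Under the null prior, a coordinate has mean zero. Its noise law is drawn from the subprobability measure $\nu^+$, and is Gaussian with the remaining probability.
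- Under the alternative prior, with probability $2p^{-\beta}$ a coordinate has Gaussian noise and $h_j=\pm h$, with a random sign. With weights $\nu^-$ it has mean zero and the corresponding noise law. With the remaining probability it has mean zero and Gaussian noise.

By (S11), every $q_0$-th moment is at most $E|Z|^q+o(1)$. Under either prior, the excess of the average $q$-th moment over $E|Z|^q$ is bounded by a nonnegative variable with mean at most
$$C\|\nu\|\varpi p^\zeta\le Cwp^\zeta/\varpi=o(1).$$
Hence the noise laws belong to $\mathcal F$ with probability tending to one. The alternative prior also satisfies $H_1(\beta,h)$ with probability tending to one.

Under each prior, $T_1,\dots,T_p$ are independent and identically distributed. Let $\phi_0$ and $\phi_1$ be their marginal densities with respect to $Q_0$. Then $\phi_0\ge1/2$, and $\phi_1-\phi_0=f_1+f_2$ by (S13). Considering separately the cases $|f_2|\le|f_1|$ and $|f_2|>|f_1|$ gives
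$$(\sqrt{\phi_1}-\sqrt{\phi_0})^2\le\min\{2(f_1+f_2)^2,\ |f_1+f_2|\}\le8f_1^2+2|f_2| .$$
The squared Hellinger distance for one coordinate is thus $o(1/p)$. The total variation distance between the two laws of $(T_1,\dots,T_p)$ therefore tends to zero. This proves Theorem 2. ∎

*Proof of Proposition 2.* Repeat the argument with $\zeta'=\zeta$, using only $\varphi=0$. Then $\kappa_m(0)=G_m(1)$. Since $He_m(0)^2\le m!$, the hypothesis and (S9) give $|G_m(1)|\ge p^{-o(1)}$ uniformly for $m_0\le m\le m_*$, with $m_0$ fixed. In Lemma S6, the finitely many signal coefficients with $m<m_0$ are discarded in the same way as $s_2$.

Now $R_{a,0}=S_{1,J_1}$, so in Step 3 we select $l=1$ instead of $l=2$. This gives $\|\nu\|\le Cw/\varpi=o(1)$ and $\|\nu\|\varpi p^\zeta=o(1)$. Step 4 is unchanged. ∎

## References

Arias-Castro, E. and Wang, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. *TEST*, 26:71–94.

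Bergström, H. (1951). On asymptotic expansions of probability functions. *Skand. Aktuarietidskr.*, 34:1–34.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041.

Chen, S. X., Li, J., and Zhong, P.-S. (2019). Two-sample and ANOVA tests for high dimensional means. *Ann. Statist.*, 47:1443–1474.

Delaigle, A., Hall, P., and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's t-statistic. *J. R. Stat. Soc. Ser. B*, 73:283–301.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32:962–994.

Fan, J., Hall, P., and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.*, 102:1282–1288.

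Götze, F. and Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. *Z. Wahrsch. Verw. Gebiete*, 42:67–87.

Hall, P. and Wang, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's t statistic. *Ann. Probab.*, 32:1419–1437.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6:47–69.

Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.*, 31:2167–2215.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. In *Proceedings of the Conference on Learning Theory*.

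Qiu, J. (2025). Asymptotics of higher criticism via Gaussian approximation. arXiv:2511.06789.

Qiu, J., Chen, S. X., and Qiu, Y. Optimally adaptive test for high dimensional hypotheses via minimax deficiency. Manuscript.

Zhong, P.-S., Chen, S. X., and Xu, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. *Ann. Statist.*, 41:2820–2851.
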